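\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newcommand{\T}{\mathcal T}
\newcommand{\V}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Recovering Two Manifolds and Their Correspondence\\
from the Eigenvalues of Composite Diffusion Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two modalities that observe one system are often modeled by two Riemannian manifolds and a diffeomorphism, and are compared through a symmetric and an anti-symmetric composition of their diffusion operators. We show that the eigenvalues of these operators, without any eigenvectors, typically determine the entire model. Take any two diffeomorphic closed manifolds of dimension at least two, and perturb the second metric inside an arbitrarily small ball. For almost every such perturbation, the two Laplace spectra and the Hilbert--Schmidt norms of the anti-symmetric operator at times $1,2,3,\dots$ determine both manifolds and the diffeomorphism, among all pairs. The first manifold is arbitrary, and need not be determined by its own spectrum. If its spectrum is simple, then for a generic second metric the trace of the symmetric operator suffices by itself. The main step is a rigidity theorem: for a typical pair, every orthogonal map that intertwines both diffusions with those of another pair is induced by a diffeomorphism.
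\end{abstract}

\section{Introduction}
When several sensors record the same system, each one endows the states of the system with its own geometry. Kernel methods replace these geometries by operators, combine the operators, and summarize the result by a spectral decomposition. It is then important to know what has been lost. Can two different multimodal systems produce the same spectra? Does an operator designed to reveal differences retain the complete relation between the modalities?

Many combinations of operators have been studied. Diffusion maps \cite{CL} represent a single manifold by its diffusion operator. In \cite{LT,TW}, products of two such operators are used to extract a common latent manifold, and in \cite{Fr}, Laplacians at different times are averaged to detect coherent sets. Shnitzer, Ben-Chen, Guibas, Talmon and Wu \cite{SBGTW} considered two manifolds related by a diffeomorphism $\phi$, and split the product of their diffusion operators into a symmetric part $S$ and an anti-symmetric part $A$. They showed that the small-scale limit of $A$ annihilates functions supported where the manifolds agree, and they proposed characterizing the relation between manifolds by a library of such operators. Further compositions were introduced in \cite{SWT}. These works describe what the operators enhance or suppress, but do not address whether the operators determine the underlying geometry.

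For a single manifold, the corresponding question is that of Kac \cite{Kac}, and in general its answer is negative \cite{Mi,Su}. Avramidi \cite{Av} asked whether the spectral data of \emph{two} elliptic operators determine the geometry. He introduced the combined heat trace, which is the trace of $S$, and computed its first asymptotic coefficients. Known complete invariants \cite{Co,ABE,WWX,As} supplement the spectrum with some form of pointwise structure, such as products, positivity, or values of eigenfunctions. No such structure is supplied with the eigenvalues of $S$ and $A$.

In this paper, we prove that a second diffusion typically forces the pointwise structure (Theorem~\ref{thm:rigid}). Consequently, the two Laplace spectra and the \emph{size} of $A$, as a function of time, determine both manifolds and $\phi$ (Theorem~\ref{thm:A}). This holds for every first manifold, for almost every deformation in a finite-dimensional family, and even when the deformation is confined to a small ball. No assumption is made on the competing pair. We also show that the trace of $S$ alone determines a generic pair (Theorem~\ref{thm:S}), which answers Avramidi's question for generic pairs of Laplace--Beltrami operators.

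\section{Problem formulation}\label{sec:problem}
Let $(\M^{(1)},g^{(1)})$ and $(\M^{(2)},g^{(2)})$ be smooth, closed, connected Riemannian manifolds of dimension $d\ge2$, and let $\phi:\M^{(1)}\to\M^{(2)}$ be a diffeomorphism. Put $\M=\M^{(1)}$, $g_1=g^{(1)}$ and $g_2=\phi^*g^{(2)}$. We call $X=(\M,g_1,g_2)$ a \emph{pair}. Objects associated with another pair $X'$ are marked by a prime.

The pairs $X$ and $X'$ are \emph{equivalent} if one diffeomorphism $\Psi:\M\to\M'$ satisfies
\[
\Psi^*g_1'=g_1,\qquad \Psi^*g_2'=g_2 .
\]
In the original notation, this means that there are isometries $\Psi^{(1)},\Psi^{(2)}$ of the respective manifolds with $\phi'\circ\Psi^{(1)}=\Psi^{(2)}\circ\phi$. Some data \emph{determine} $X$ if every pair with the same data is equivalent to $X$. Such data determine, in particular, the common structure
\[
\Omega_\alpha=\{x\in\M:\ g_2(x)=\alpha^2g_1(x)\},\qquad\alpha>0,
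\]
and its complement, whose identification is the goal of \cite{SBGTW}. The two Laplace spectra cannot serve this purpose, since they do not depend on $\phi$.

Some pairs are not determined by the spectra of any composite operators (Section~\ref{sec:examples}), so an exceptional set is unavoidable. We will show that it is small in both category and measure. Write $G=g_2^{-1}$. For a compact set $E\subset\M$ with nonempty interior $\mathring E$, let $\T(E)$ be the space of smooth symmetric contravariant $2$-tensors supported in $E$, with the $C^\infty$ topology. A perturbation $\gamma\in\T(E)$ is \emph{admissible} if $G+\gamma$ is positive definite, and it then defines the pair
\[
X_\gamma=\big(\M,\ g_1,\ (G+\gamma)^{-1}\big).
\]
The admissible perturbations form an open convex neighborhood of $0$. The metric $g_1$ is never perturbed.

\begin{definition}\label{def:typ}
A property holds for \emph{typical} $\gamma\in\T(E)$ if both of the following are true.
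\begin{enumerate}
\item It holds for a residual set of admissible $\gamma$.
\item There is a finite-dimensional subspace $\V_0\subset\T(E)$ such that, in every finite-dimensional subspace $\V$ with $\V_0\subset\V\subset\T(E)$, it holds for Lebesgue-almost every admissible $\gamma$.
\end{enumerate}
\end{definition}
The conjunction of finitely many typical properties is again typical.

\section{Spectral invariants of composite diffusion operators}
We define the operators in Subsection~\ref{sub:pre} and present the rigidity theorem in Subsection~\ref{sub:rigid}. In Subsection~\ref{sub:complete}, we deduce the results on their eigenvalues.

\subsection{Preliminaries -- two diffusions on one space}\label{sub:pre}
Let $\Delta_\ell\ge0$ and $dV_\ell$ be the Laplace--Beltrami operator and the volume measure of $g_\ell$, and let $\rho=(dV_2/dV_1)^{1/2}$. On the real Hilbert space $\HH=L^2(\M,dV_1)$, consider the self-adjoint operators
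\[
L_1=\Delta_1,\qquad L_2=\rho\,\Delta_2\,\rho^{-1},\qquad P^{(\ell)}_t=e^{-tL_\ell}.
\]
With the divergence of $g_1$, we have
\begin{equation}\label{eq:L2}
L_2u=-\dv(G\,du)+qu,\qquad q=\dv(G\,d\log\rho)+G(d\log\rho,d\log\rho),
\end{equation}
where $\log\rho=-\frac14\log\det(g_1G)$. The composite operators are
\[
S_{s,t}=\tfrac12\big(P^{(2)}_tP^{(1)}_s+P^{(1)}_sP^{(2)}_t\big),\qquad
A_{s,t}=\tfrac12\big(P^{(2)}_tP^{(1)}_s-P^{(1)}_sP^{(2)}_t\big),
\]
and we abbreviate $A_t=A_{t,t}$. These are the compositions of \cite{SBGTW} with two modifications. Each diffusion runs for a fixed time instead of one kernel step, and it is normalized to be symmetric and independent of the sampling density, as in \cite{SWT}. We return to this choice in Section~\ref{sec:discrete}. Note that $\tr S_{s,t}$ is the sum of the eigenvalues of $S_{s,t}$, and that $\|A_t\|_{\HS}^2$ is the sum of the squared moduli of the eigenvalues of $A_t$.

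Denote the eigenvalues of $L_1$ and $L_2$, with multiplicity, by $0=\lambda_0<\lambda_1\le\cdots$ and $0=\nu_0<\nu_1\le\cdots$. They are the Laplace spectra of the two manifolds. Let $u_i$ and $v_j$ be corresponding orthonormal eigenfunctions, with $u_0$ a positive constant and $v_0=\rho/\|\rho\|$, and put $C_{ij}=\langle u_i,v_j\rangle$.

\subsection{Rigidity in a two manifold setting}\label{sub:rigid}
An \emph{intertwiner} from $X$ to $X'$ is an orthogonal isomorphism $U:\HH\to\HH'$ with $UL_\ell U^{-1}=L'_\ell$ for $\ell=1,2$. We call $X$ \emph{rigid} if every intertwiner from $X$ to any pair $X'$ has the form $U^{-1}f=\pm f\circ\Psi$ for an equivalence $\Psi$.

\begin{theorem}\label{thm:rigid}
Let $X$ be any pair, and let $E\subset\M$ be any compact set with nonempty interior. Then $X_\gamma$ is rigid for typical $\gamma\in\T(E)$.
\end{theorem}

The proof is based on iterating the anti-symmetric composition. Define
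\[
B_0=L_2,\qquad B_{j+1}=[L_1,B_j].
\]
On smooth functions, $-\frac{st}{2}B_1$ is the leading term of $A_{s,t}$ as $s,t\to0$. Let $\pi:\Sigma\to\M$ be the unit cotangent bundle of $g_1$, let $Z$ be the generator of its unit speed geodesic flow, and put
\[
p_0(x,\xi)=G_x(\xi,\xi),\qquad p_j=Z^jp_0 .
\]
We extend $p_j$ to a homogeneous polynomial of degree $j+2$ in $\xi$, namely the symmetrization of the covariant derivative $\nabla^jG$. The operator $B_j$ has order at most $j+2$, and its symbol of this order is $(-2i)^jp_j$. Set
\[
r=8d,\qquad N=4r+10,\qquad \Pi=(p_0,\dots,p_r):\Sigma\to\R^{r+1}.
\]
For a nonempty open set $O\subset\M$, write $\Sigma_O=\pi^{-1}(O)$ and consider three conditions.
\begin{itemize}
\item[(C1)] For every $z\in\Sigma_O$, the differential $d\Pi_z$ is injective, and $\Pi(z)\ne\Pi(\tilde z)$ for all $\tilde z\in\Sigma\setminus\{z\}$.
\item[(C2)] For every trigonometric polynomial $T:\R\to\R^{r+1}$ of degree at most $r+2$, the set $\{\pi(z):z\in\Sigma_O,\ \Pi(z)\in T(\R)\}$ has fewer than $N$ points.
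\item[(C3)] For a dense set of $(x,y)\in O\times O$ with $x\ne y$, every smooth function $R$ satisfying
\begin{equation}\label{eq:system}
(L_{1,x}-L_{1,y})R=(L_{2,x}-L_{2,y})R=0
\end{equation}
near $(x,y)$ vanishes at $(x,y)$. Here the subscripts $x$ and $y$ indicate the variable on which an operator acts.
\end{itemize}

\begin{proposition}\label{prop:cond}
A pair that satisfies \textup{(C1)--(C3)} on some nonempty open set is rigid.
\end{proposition}
The proof is given in Appendix~\ref{app:cond}. Conditions (C1) and (C2) force $X'$ to contain a copy of $O$. Condition (C3) forces the intertwiner to be exactly the identity there, up to sign. Wave propagation then carries this information to the rest of the manifold.

\begin{proposition}\label{prop:typ}
Let $O$ be a nonempty open set with $\overline O\subset\mathring E$. Then $X_\gamma$ satisfies \textup{(C1)--(C3)} on $O$ for typical $\gamma\in\T(E)$.
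\end{proposition}
The proof is given in Appendix~\ref{app:typ}. Together, these two propositions prove Theorem~\ref{thm:rigid}.

\subsection{Completeness of the composite operators}\label{sub:complete}
It remains to construct an intertwiner from eigenvalues. Let $\Gamma\subset\R$ be the countable additive group generated by the $\lambda_i$. We call a pair \emph{non-resonant} if
\begin{itemize}
\item[(N1)] $\nu_j+\nu_l-\nu_{j'}-\nu_{l'}\in\Gamma$ only when $\{j,l\}=\{j',l'\}$, and
\item[(N2)] $C_{0j}\ne0$ for every $j$.
\end{itemize}
Condition (N1) implies that the $\nu_j$ are simple. The $\lambda_i$ may have any multiplicities.

\begin{proposition}\label{prop:decode}
Let $X$ be non-resonant. If $X'$ has the same two spectra, and $\|A'_t\|_{\HS}=\|A_t\|_{\HS}$ for $t=1,2,\dots$, then there is an intertwiner from $X$ to $X'$.
\end{proposition}

\begin{proposition}\label{prop:nonres}
For any $X$ and $E$ as in Theorem~\ref{thm:rigid}, the pair $X_\gamma$ is non-resonant for typical $\gamma\in\T(E)$.
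\end{proposition}
The proofs appear in Appendices~\ref{app:decode} and~\ref{app:nonres}. Combining them with Theorem~\ref{thm:rigid} gives our main result.

\begin{theorem}\label{thm:A}
Let $X$ be any pair, and let $E\subset\M$ be any compact set with nonempty interior. For typical $\gamma\in\T(E)$, the pair $X_\gamma$ is determined, among all pairs, by its three sequences
\begin{equation}\label{eq:data}
(\lambda_i)_{i\ge0},\qquad(\nu_j)_{j\ge0},\qquad\big(\|A_t\|_{\HS}\big)_{t=1,2,\dots}.
\end{equation}
\end{theorem}

For the symmetric operator we have
\begin{equation}\label{eq:trS}
\tr S_{s,t}=\sum_{i,j}e^{-s\lambda_i-t\nu_j}C_{ij}^2 .
\end{equation}
The rows and columns of $(C_{ij}^2)$ sum to one, so \eqref{eq:trS} determines both spectra with their multiplicities. Thus all of \eqref{eq:data} can be read from the eigenvalues of $S$ and $A$. When the perturbation is not localized, one scalar function is generically enough.

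\begin{theorem}\label{thm:S}
Suppose that $(\M,g_1)$ has simple Laplace spectrum. For a residual set of smooth metrics $g_2$, the pair $(\M,g_1,g_2)$ is determined, among all pairs, by the numbers $\tr S_{s,t}$, $s,t=1,2,\dots$.
\end{theorem}
The proof is given in Appendix~\ref{app:S}. The assumption on $g_1$ is itself generic \cite{Uh}.

\section{Discrete setting and finitely many measurements}\label{sec:discrete}
We first explain how the operators relate to data; this paragraph is not used in the proofs. Given paired samples, let $\mathbf W^{(\ell)}$ be the matrix with entries $\exp(-\mathrm{dist}_\ell(x_i,x_j)^2/\epsilon^2)$, and let $\mathbf D^{(\ell)}$ be the diagonal matrix of its row sums. Following \cite{CL,SWT}, put
\[
\widehat{\mathbf W}^{(\ell)}=(\mathbf D^{(\ell)})^{-1}\mathbf W^{(\ell)}(\mathbf D^{(\ell)})^{-1},\qquad
\mathbf K^{(\ell)}=(\widehat{\mathbf D}^{(\ell)})^{-1/2}\,\widehat{\mathbf W}^{(\ell)}(\widehat{\mathbf D}^{(\ell)})^{-1/2},
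\]
where $\widehat{\mathbf D}^{(\ell)}$ contains the row sums of $\widehat{\mathbf W}^{(\ell)}$. The power $(\mathbf K^{(\ell)})^k$ with $k\approx4t/\epsilon^2$ is the usual discretization of the heat semigroup, conjugated by the square root of the sampling density on $\M^{(\ell)}$. The ratio of the two densities is $\rho^2$, which accounts for the conjugation in $L_2$. The counterpart of $\|A_t\|_{\HS}$ is therefore half the Frobenius norm of the commutator of these two powers.

In practice, only finitely many terms of \eqref{eq:data} are available, and only approximately. Under an a priori bound, this gives an approximate identification.

\begin{corollary}
Let $X$ be rigid and non-resonant, and let $\mathcal K$ be a $C^\infty$-compact set of pairs on finitely many manifolds. For every $\delta>0$ there is an $n$ with the following property. If $X'\in\mathcal K$, and the first $n$ terms of each sequence in \eqref{eq:data} differ from those of $X$ by at most $1/n$, then some diffeomorphism $\Psi$ satisfies $\|\Psi^*g'_\ell-g_\ell\|_{C^0}<\delta$ for $\ell=1,2$.
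\end{corollary}
\begin{proof}
Otherwise, choose a counterexample for each $n$ and pass to a convergent subsequence. Eigenvalues and heat kernels depend continuously on the metric, so the limit has the same data as $X$. It is equivalent to $X$ by Proposition~\ref{prop:decode} and rigidity. This equivalence satisfies the required bounds for all late terms of the subsequence, a contradiction.
\end{proof}

The forward and backward operators of \cite{SBGTW} are not density-normalized, and their generators contain lower order terms that depend on the unknown density. If all products are allowed, these terms are harmless.

\begin{proposition}\label{prop:words}
Suppose that $X$ satisfies \textup{(C1)} and \textup{(C2)} with $O=\M$, which is typical for $E=\M$. Let $\mathcal L_\ell$ be $\Delta_\ell$ plus any smooth first order differential operator, and let $\mathcal L'_\ell$ be of the same form on a pair $X'$. If all products $e^{-t_1\mathcal L_{\ell_1}}\cdots e^{-t_k\mathcal L_{\ell_k}}$, $t_i>0$, have the same traces as their primed counterparts, then $X'$ is equivalent to $X$.
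\end{proposition}
The proof is given at the end of Appendix~\ref{app:copy}.

\section{Non-isometric shapes and product models}\label{sec:examples}
Consider first a manifold and a scaled copy with a ``bump'', as in the shape example of \cite{SBGTW}. Take any $(\M,g_1)$, any $\alpha>0$ and any small closed ball $E$, and apply Theorem~\ref{thm:A} to $X=(\M,g_1,\alpha^2g_1)$. For the perturbed pair, $\Omega_\alpha$ contains $\M\setminus E$. The sequences \eqref{eq:data} then determine the shape of a typical bump, its location, and also the whole region in which the two manifolds agree. For instance, let $\mathbb T$ and $\mathbb T'$ be Milnor's isospectral, non-isometric flat tori \cite{Mi}. If $\mathbb T$ is compared with a copy that carries a typical bump, then no comparison of $\mathbb T'$ with any manifold produces the same data.

The fetal ECG model of \cite{SBGTW} is a product in which only one factor is deformed. Models of this type show that the exceptional set is not empty. Let $h_1$ be the round metric on $\mathbb S^2$, and let $h_2$ be any metric on $\mathbb S^2$. Equip $\mathbb S^2\times\mathbb T$ and $\mathbb S^2\times\mathbb T'$ with the products of $h_\ell$ and the flat metrics. If $U_0$ is an orthogonal map intertwining the Laplacians of the tori, then $I\otimes U_0$ is an intertwiner. Hence all composite operators of the two pairs have the same spectra. The pairs are not equivalent: an isometry of the first metrics would preserve the kernel of the Ricci tensor, whose integral manifolds are the tori.

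\section{Other related invariants}
Several works characterize a manifold by its Laplacian together with an additional structure. Connes \cite{Co} uses the relative position of the algebra of multiplication operators. Arendt, Biegert and ter Elst \cite{ABE} show that an order isomorphism intertwining two heat semigroups is geometric, and Assaad \cite{As} uses a quartic tensor that encodes the $L^4$ norm. Wang, Wyman and Xi \cite{WWX} recover a metric with simple spectrum from the values $u_i(x)^2$ at all points. In these results, the pointwise structure is part of the data. In Theorem~\ref{thm:rigid}, the data consist of two abstract self-adjoint operators, and the pointwise structure is the conclusion. Theorem~\ref{thm:A} is closer in spirit to Borg's theorem \cite{Bo}, in which two spectra determine a Sturm--Liouville operator.

The boundary control method \cite{BK,KKL,HLOS} recovers a manifold from measurements on a known boundary or a known open set. The last step of our proof is a version of this method, in the algebraic form of \cite{BD}. The new part is to produce such an open set when none is given.

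In shape analysis, $C$ is a functional map \cite{Ov}, here in an orthogonal normalization. Matrices of this type are used as shape signatures \cite{HK} and for constructing shape difference operators \cite{Ru}. Two pairs with the same $(\lambda,\nu,C)$ have an intertwiner, so Theorem~\ref{thm:rigid} shows that this representation is typically lossless even when both eigenbases are discarded. Theorem~\ref{thm:S} shows that generically the signs of the entries may be discarded as well.

Our results are uniqueness theorems in the continuous setting. They do not provide a reconstruction algorithm or a rate of stability, and we do not classify the exceptional pairs.

\appendix
\section{Proof of Proposition~\ref{prop:cond}}\label{app:cond}
Let $U$ be an intertwiner from $X$ to $X'$. By Weyl's law, $\dim\M'=d$. The space $C^\infty(\M)$ is the intersection of the domains of the powers of $L_1$, so $U$ maps it onto $C^\infty(\M')$, and $UB_j=B'_jU$ there.

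\subsection{A copy of $O$ in the second pair}\label{app:copy}
We use the standard leading term of the heat expansion \cite[Chapter~1]{Gi}. If $D$ is a differential operator of order at most $m$, with symbol $\sigma_m(D)$ of order $m$, then
\begin{equation}\label{eq:heat}
\lim_{t\to0}t^{(d+m)/2}\tr(De^{-tL_1})=(2\pi)^{-d}\int_{T^*\M}\sigma_m(D)\,e^{-|\xi|^2_{g_1}}\,dx\,d\xi .
\end{equation}
Apply this to products of the $B_j$, whose traces agree for the two pairs, and integrate in the radial variable. Every monomial in the $p_j$ then has the same Liouville integral over $\Sigma$ as its primed counterpart over $\Sigma'$. Compactly supported measures are determined by their moments. Hence $(\Pi,p_{r+1})$ and $(\Pi',p'_{r+1})$ push the Liouville measures forward to the same measure. Taking supports, they also have the same image.

Put $Y=\Pi(\Sigma_O)$. By (C1), $Y=\Pi(\Sigma)\setminus\Pi(\Sigma\setminus\Sigma_O)$, so $Y$ is relatively open in $\Pi(\Sigma)=\Pi'(\Sigma')$. Moreover, $\Pi:\Sigma_O\to Y$ is a proper injective immersion, so $Y$ is an embedded submanifold. It follows that $W=\Pi'^{-1}(Y)$ is open, has the same measure as $\Sigma_O$, and carries the smooth surjection
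\[
\chi=\Pi^{-1}\circ\Pi':W\to\Sigma_O .
\]
Equality of the images and (C1) give $p_j\circ\chi=p'_j$ for all $j\le r+1$. Therefore
\[
d\Pi(d\chi(Z'))=(p'_1,\dots,p'_{r+1})=d\Pi(Z)\circ\chi ,
\]
and since $d\Pi$ is injective,
\begin{equation}\label{eq:conj}
d\chi(Z')=Z\circ\chi .
\end{equation}

We now show that $\chi$ respects fibers. Let $z'(\theta)$, $\theta\in\R$, be a great circle in a fiber of $\Sigma'$, and let $I$ be a component of $\{\theta:z'(\theta)\in W\}$. The curve $\Pi'(z'(\theta))$ is a trigonometric polynomial of degree at most $r+2$. By (C2), $\pi\chi(z'(\theta))$ takes finitely many values on $I$, so it is a constant $x\in O$. Thus $\Pi'(z'(I))$ lies in the compact subset $\Pi(\pi^{-1}(x))$ of $Y$. This shows that $I$ is closed as well as open, and so $I=\R$.

Any two points of a fiber lie on a great circle. Hence $W=\Sigma'_{O'}$ for an open set $O'\subset\M'$, and $\pi\circ\chi=\psi\circ\pi'$ for a smooth surjection $\psi:O'\to O$. Applying $d\pi$ to \eqref{eq:conj}, we find that $d\psi$ maps the unit vector dual to $z'$ to the unit vector dual to $\chi(z')$. So $\psi$ is a local isometry of the first metrics, and $\chi$ is its lift. The identity $p_0\circ\chi=p_0'$ says that $\psi$ also preserves the second metrics. Finally, $O'$ and $O$ have the same volume, so the surjective local isometry $\psi$ is injective.

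\begin{proof}[Proof of Proposition~\ref{prop:words}]
Take $e^{-t\mathcal L_1}$ as the last factor, and differentiate at $0$ in the other times. This is permitted because the last factor is smoothing. We obtain equality of $\tr(De^{-t\mathcal L_1})$ for the two pairs, for every noncommutative polynomial $D$ in $\mathcal L_1,\mathcal L_2$. Lower order terms affect neither \eqref{eq:heat} nor the symbols of the iterated commutators, and $D=I$ gives the dimension. The argument above therefore applies. Since $O=\M$, we have $W=\Sigma'$, and $\psi$ is an equivalence.
\end{proof}

\subsection{The intertwiner on the copy}
Identify $O'$ with $O$ by $\psi$, so that $L'_\ell=L_\ell$ on $O$. The Schwartz kernel $K(x,y)$ of $U$, with $x\in\M'$ and $y\in\M$, is annihilated by $L'_{\ell,x}-L_{\ell,y}$ for $\ell=1,2$. Taking commutators, it is also annihilated by
\begin{equation}\label{eq:Bj}
B'_{j,x}-(-1)^jB_{j,y},\qquad j\ge0 .
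\end{equation}
Suppose that $y\in O$, and that $(x,\xi;y,\zeta)$ is a nonzero covector that is characteristic for all these operators. Then $|\xi|_{g'_1}=|\zeta|_{g_1}$, and we may normalize both to be $1$. The symbols of \eqref{eq:Bj} give $\Pi'(x,\xi)=\Pi(y,-\zeta)$. Hence $(x,\xi)\in W$ and $\chi(x,\xi)=(y,-\zeta)$, which means that $x=y$. The wave front set of a solution lies in the characteristic set of the equation \cite[Theorem~8.3.1]{Ho}. Therefore $K$ is smooth on $\M'\times O$ away from the diagonal of $O\times O$.

By (C3) and continuity, $K$ vanishes on $O\times O$ away from the diagonal. The map $u\mapsto(Uu)|_O$ on $C_c^\infty(O)$ thus does not increase supports. By Peetre's theorem it is locally a differential operator, and since it is bounded on $L^2$, it is multiplication by a smooth function $c$.

Choose an open ball $O_1$ with $\overline{O_1}\subset O$. For $u\in L^2(O_1)$ we have $Uu=cu+Tu$, where $Tu$ is the restriction of $Uu$ to $\M'\setminus O$. The kernel of $T$ is bounded, so $T$ is compact. Since $U$ preserves norms, $1-c^2=T^*T$ on $L^2(O_1)$. A compact multiplication operator on this space is zero. Hence $T=0$, and $c$ is identically $1$ or identically $-1$ on $O_1$. Replacing $U$ by $-U$ if necessary, we have $Uw=w$ for $w\in L^2(O_1)$. Then $\langle Uu,w\rangle=\langle u,w\rangle$ for all $u$, that is,
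\begin{equation}\label{eq:local}
(Uu)|_{O_1}=u|_{O_1}\qquad\text{for all }u\in\HH .
\end{equation}
In particular the function $U1\in\ker L'_1$, which is constant, equals $1$.

\subsection{Extension to the whole manifold}
Here balls and distances refer to the first metrics. On a closed connected manifold, for $u\in L^2$ and $0<\varepsilon<\tau$,
\begin{equation}\label{eq:tataru}
u=0\text{ on }B(x,\tau)\quad\Longleftrightarrow\quad\cos(t\sqrt\Delta)u=0\text{ on }B(x,\varepsilon)\text{ for all }|t|<\tau-\varepsilon .
\end{equation}
The forward implication is finite speed of propagation. The reverse implication is Tataru's unique continuation theorem in its global form \cite{Ta,KKL}.

Fix $x\in O_1$, and take $\varepsilon$ so small that $B(x,\varepsilon)$ is the same subset of $O_1$ in both manifolds. The map $U$ intertwines the wave propagators. By \eqref{eq:local} and \eqref{eq:tataru}, $u$ vanishes on $B(x,\tau)$ exactly when $Uu$ vanishes on $B'(x,\tau)$. Hence $U$ intertwines multiplication by the indicator functions of the complements of these balls. Integrating over $\tau>0$, it intertwines multiplication by $\mathrm{dist}(x,\cdot)$ and by $\mathrm{dist}'(x,\cdot)$.

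The functions $\mathrm{dist}(x,\cdot)$, $x\in O_1$, separate points. Indeed, suppose that they all agree at $y$ and $\tilde y$. Choose $x\in O_1\setminus\{y\}$, and an interior point $x_1\in O_1$ of a minimizing geodesic from $x$ to $y$. Then $\mathrm{dist}(x,\tilde y)=\mathrm{dist}(x,x_1)+\mathrm{dist}(x_1,\tilde y)$. A minimizing path has no corner, so $\tilde y$ lies on the same geodesic at the same distance, and $\tilde y=y$. The same argument applies in $\M'$.

By the Stone--Weierstrass theorem, conjugation by $U$ is an isomorphism between the algebras of multiplication operators $C(\M)$ and $C(\M')$. It is therefore induced by a homeomorphism $\Psi:\M\to\M'$, and $U1=1$ gives $U^{-1}f=f\circ\Psi$. Both $U$ and $U^{-1}$ preserve smoothness, so $\Psi$ is a diffeomorphism. Comparing principal symbols in $L_\ell(f\circ\Psi)=(L'_\ell f)\circ\Psi$ gives $\Psi^*g'_\ell=g_\ell$ for $\ell=1,2$. \qed

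\section{Proof of Proposition~\ref{prop:typ}}\label{app:typ}
We begin with (C3). The key fact is that $B_j$ has order at most $j+2$, whereas its zeroth order coefficient involves $2j+2$ derivatives of $G$.

\begin{lemma}\label{lem:jets}
There is an integer $n_0=n_0(d)$ with the following property. Fix $g_1$ and two distinct points $x,y$. There is a nonzero polynomial in the $n_0$-jets of $G$ at $x$ and $y$ such that, whenever it does not vanish, every smooth solution of \eqref{eq:system} near $(x,y)$ satisfies $R(x,y)=0$.
\end{lemma}
\begin{proof}
Use $g_1$-normal coordinates at both points, and regard the Taylor coefficients of $G$ there as independent indeterminates. Let $\F_m$ be the field of real rational functions of those of order at most $m$. Write $B_j=\sum_{|\beta|\le j+2}b_{j\beta}\partial^\beta$. By \eqref{eq:L2} and induction, $b_{j\beta}$ is rational in the derivatives of $G$ of order at most $2j+2-|\beta|$. Since $L_11=0$, we have $b_{j0}=L_1^jq$. Its value at $x$ is
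\[
\Big(-\sum_a\partial_a^2\Big)^j\sum_{b,c}G^{bc}(x)\,\partial_b\partial_c\log\rho\,\Big|_x
\]
plus an element of $\F_{2j+1}$. It therefore depends nontrivially on the coefficients of order $2j+2$ at $x$. As in \eqref{eq:Bj}, a solution satisfies $\mathcal B_jR=0$ for all $j$, where $\mathcal B_j=B_{j,x}-(-1)^jB_{j,y}$.

We first use $\mathcal B_1,\dots,\mathcal B_{2d}$ to eliminate the high derivatives of $R$. The polynomial $p_j(x,\cdot)$ is the symmetrization of $\partial^jG(x)$ plus terms with fewer derivatives. Hence $p_j(x,\cdot)$ and $p_j(y,\cdot)$, $1\le j\le2d$, can be prescribed arbitrarily. For one choice of jets, the symbol of $\mathcal B_j$ at $(x,y)$ is a nonzero multiple of the $(j+2)$-th power of the $j$-th of the $2d$ dual coordinates. For this choice, every monomial of degree $m\ge k:=2d(2d+2)$ is divisible by one of these symbols. Now consider the equations
\[
(\partial^\beta\mathcal B_jR)(x,y)=0,\qquad1\le j\le2d,\quad|\beta|=m-j-2 .
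\]
Their coefficients lie in $\F_{m+2d}$. The matrix multiplying the derivatives of $R$ of order $m$ has full column rank for the above choice, and hence also over $\F_{m+2d}$. Let $\mathbf r\in\R^n$ list the derivatives of $R$ at $(x,y)$ of orders $1,\dots,k-1$; here $n$ depends only on $d$. By induction on $m$, every derivative of order at most $m$ is an $\F_{m+2d}$-linear combination of $R(x,y)$ and the entries of $\mathbf r$.

Next let $j>2d$, so that $j+2+2d\le2j+1$. Substituting these expressions in $(\mathcal B_jR)(x,y)=0$ gives
\[
a_jR(x,y)+\mathbf a_j\cdot\mathbf r=0,\qquad\mathbf a_j\in\F_{2j+1}^{\,n},\qquad a_j\in\F_{2j+2}\setminus\F_{2j+1}.
\]
For some $j$ with $2d<j\le2d+n+1$, the vector $\mathbf a_j$ is a linear combination $\sum_{2d<i<j}c_i\mathbf a_i$ of its predecessors, and we may take $c_i\in\F_{2j+1}$. Then
\[
\Big(a_j-\sum_{2d<i<j}c_ia_i\Big)R(x,y)=0 .
\]
The sum lies in $\F_{2j+1}$ and $a_j$ does not, so the factor in parentheses is a nonzero rational function. The required polynomial is the product of its numerator and of the finitely many denominators used in the computation.
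\end{proof}

For (C1) and (C2) we use derivative coordinates and a space of polynomial perturbations, as in the embedding theorems of \cite{Tk,SYC}. Increase $n_0$ so that $n_0\ge r+1$. Embed $\M$ in a Euclidean space, and let $e_a$ be the tangential projections of the coordinate vectors. Choose a smooth function $\kappa$ that is supported in $E$ and equals $1$ near $\overline O$. Let $\V_0$ consist of the tensors $\kappa\sum P_{ab}\,e_a\otimes e_b$, where $P_{ab}=P_{ba}$ are polynomials of degree less than $N(n_0+1)$. By Hermite interpolation, elements of $\V_0$ realize arbitrary $n_0$-jets at any $N$ distinct points of $O$. They also realize an arbitrary jet at a point of $O$ together with the zero jet at any other point of $\M$.

Let $\V\supset\V_0$ be finite-dimensional. For fixed $x\ne y$ in $O$, the polynomial of Lemma~\ref{lem:jets}, evaluated at the jets of $G+\gamma$, is a nonzero polynomial in $\gamma\in\V$. Its zero set is null in $\V$, and is closed and nowhere dense in $\T(E)$. Using a countable dense set of $(x,y)$, we conclude that (C3) is typical.

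For the remaining conditions we count dimensions. Let $\mathcal Y$ be a manifold of dimension $n$, and let $F:\mathcal Y\times\V\to\R^m$ be smooth and affine in $\gamma$, with rank greater than $n$ in $\gamma$ at each point of $\mathcal Y$. Then the set of $\gamma$ for which $F(\cdot,\gamma)$ has a zero is null. Indeed, locally some $n+1$ components of $F$ form a submersion. Their zero set has dimension $\dim\V-1$, so its projection to $\V$ is null. The map $\Pi$ of $X_\gamma$ is affine in $\gamma$, and we apply this observation three times.

Given $z=(x,\xi)\in\Sigma_O$, choose Fermi coordinates $y^1,\dots,y^d$ in which its geodesic is $t\mapsto(t,0,\dots,0)$. A perturbation with the jet of $(y^1)^jQ$ at $x$, where $Q$ is a tensor, leaves $p_i$ unchanged over $x$ for $i<j$. It changes $p_j(x,\tilde\xi)$ by
\begin{equation}\label{eq:tri}
j!\,(\tilde\xi_1)^j\,Q_x(\tilde\xi,\tilde\xi).
\end{equation}
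Since $\xi_1=1$, this triangular structure shows that $\gamma\mapsto\Pi(z)$ has rank $r+1$.

\emph{Injectivity.} Take $F=\Pi(z)-\Pi(\tilde z)$, with $z\in\Sigma_O$ and $\tilde z\ne z$, so that $n=4d-2$. If the base points differ, the rank is $r+1$ by interpolation. If $\tilde z=(x,\tilde\xi)$ and $\tilde\xi\ne\pm\xi$, choose $Q$ in \eqref{eq:tri} vanishing at $\tilde\xi$ but not at $\xi$; the rank is again $r+1$. If $\tilde\xi=-\xi$, the odd values of $j$ give rank at least $r/2=4d>n$.

\emph{Immersion.} Take $F=d\Pi_z(\zeta)$, with $\zeta\in T_z\Sigma$ a unit vector, so that $n=4d-3$. Let $J(t)$ be the Jacobi field determined by $\zeta$. A perturbation $fg_1^{-1}$ changes $dp_i(\zeta)$ by $\partial_t^i\,df(J(t))|_{t=0}$. If the normal part of $J$ is nonzero, some component $J^a$, $a\ge2$, has a zero of order at most one at $t=0$. Then $f=(y^1)^jy^a$ gives $df(J(t))=t^jJ^a(t)$. Otherwise $J^1$ is a nonzero constant, and $f=(y^1)^{j+1}$ gives $(j+1)t^jJ^1$. In both cases, $j=0,\dots,r-1$ give rank at least $r>n$.

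\emph{Condition \textup{(C2)}.} Take $F=(\Pi(z_a)-T(\theta_a))_{a=1}^N$. The parameters are the points $z_a\in\Sigma_O$ with distinct base points, the angles $\theta_a$, and the coefficients of $T$. Thus $n=2dN+(r+1)(2r+5)$. By interpolation the rank is $N(r+1)$, and
\[
N(r+1)-n=(2r+5)\big(2(6d+1)-(8d+1)\big)>0 .
\]

This proves the measure statement. In each case $\mathcal Y$ is $\sigma$-compact, so the bad set in $\T(E)$ is a countable union of closed sets. It has empty interior, because the argument applies in every translate of $\V_0$. Hence it is meager. \qed

\section{Proof of Proposition~\ref{prop:decode}}\label{app:decode}
We use the uniqueness of exponential series. Suppose that $\sum_nc_ne^{-t\omega_n}$, with $\omega_n$ strictly increasing, converges absolutely and vanishes for $t=1,2,\dots$. Letting $t\to\infty$ shows successively that every $c_n$ is zero.

Put $m_{jl}(t)=\langle v_j,P^{(1)}_tv_l\rangle=\sum_ie^{-t\lambda_i}C_{ij}C_{il}$. In the basis $v_j$, the entries of $2A_t$ are $(e^{-t\nu_j}-e^{-t\nu_l})m_{jl}(t)$. Since $\sum_lm_{jl}(t)^2=m_{jj}(2t)$,
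\[
2\|A_t\|_{\HS}^2=\sum_je^{-2t\nu_j}m_{jj}(2t)-\sum_{j,l}e^{-t(\nu_j+\nu_l)}m_{jl}(t)^2 .
\]
On expanding $m_{jl}$, this becomes an exponential series with finitely many exponents in each bounded interval. It converges absolutely, because $|C_{ij}|\le1$ and the heat traces are finite. By (N1), for $j\ne l$ the terms with exponents in $\nu_j+\nu_l+\Gamma$ add up to $-2e^{-t(\nu_j+\nu_l)}m_{jl}(t)^2$. The same is true for $X'$, which has the same spectra. Hence $m'_{jl}(t)^2=m_{jl}(t)^2$ for all $t>0$, and by analyticity
\[
m'_{jl}(t)=\sigma_{jl}\,m_{jl}(t),\qquad j\ne l,
\]
with signs $\sigma_{jl}$ that do not depend on $t$.

Let $c_j=C_{0j}$, which is nonzero by (N2). Letting $t\to\infty$ gives $c'_jc'_l=\sigma_{jl}c_jc_l$ for $j\ne l$. Using three distinct indices, we obtain $|c'_j|=|c_j|$. Choose the signs of the $v'_j$ so that $c'_j=c_j$. Then every $\sigma_{jl}$ equals $1$. Finally, $P^{(1)}_tu_0=u_0$ reads $\sum_lm_{jl}(t)c_l=c_j$. The same identity holds for $X'$, so the diagonal entries agree as well. The map $v_j\mapsto v'_j$ therefore intertwines both semigroups, and hence their generators. \qed

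\section{Proof of Proposition~\ref{prop:nonres}}\label{app:nonres}
Related genericity statements for unrestricted perturbations appear in \cite{Uh,FHL}. We need a localized version, and give a full proof. Continuing an identity analytically while avoiding multiple eigenvalues is an idea taken from \cite{Te,PS}.

If $\gamma$ is trace-free with respect to $g_2$, then $\rho$ is stationary in the direction $\gamma$, and the derivative $\dot L_2$ in this direction satisfies
\begin{equation}\label{eq:var}
\langle\dot L_2(\rho f),\rho h\rangle=\int\gamma(df,dh)\,dV_2 .
\end{equation}
For $d\ge2$, the symmetric product of two nonzero covectors is never a multiple of the metric. Therefore, \emph{if $df$ and $dh$ are both nonzero at some point of $\mathring E$, then \eqref{eq:var} is nonzero for some trace-free $\gamma\in\T(E)$}. By elliptic unique continuation, the differential of a nonconstant eigenfunction is nonzero on a dense open set.

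\begin{lemma}\label{lem:rel}
Let $n_1,\dots,n_m$ be integers with $n_m\ne0$, and let $c\in\R$. The closed set of admissible $\gamma\in\T(E)$ for which $F:=\sum_{j=1}^mn_j\nu_j$ equals $c$ has empty interior.
\end{lemma}
\begin{proof}
Suppose that $F=c$ near $\gamma_0$. We first show that $F=c$ at every admissible $\gamma_1$.

Consider the triples $(\gamma,v,w)$ in which $\gamma$ lies on the segment $[\gamma_0,\gamma_1]$, and $v,w$ are unit eigenfunctions of the corresponding $L_2$ with a common eigenvalue among $\nu_1,\dots,\nu_m$. They form a compact set. By \eqref{eq:var}, there is a finite-dimensional space $\V\ni\gamma_0,\gamma_1$ such that, for each triple, $\langle\dot L_2v,w\rangle\ne0$ in some direction of $\V$. By compactness, this remains true for $\gamma$ in a convex open neighborhood $\mathcal U\subset\V$ of the segment.

Let $\mathcal N\subset\mathcal U$ be the closed set on which one of $\nu_1,\dots,\nu_m$ is multiple. It is the union of the sets
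\[
\mathcal N_{ab}=\{\nu_{a-1}<\nu_a=\dots=\nu_b<\nu_{b+1}\},\qquad1\le a\le m,\quad b>a .
\]
Near a point of $\mathcal N_{ab}$, represent $L_2$ on the spectral subspace of this cluster by a symmetric matrix $\Lambda$, using a smooth orthonormal frame. Locally,
\[
\mathcal N_{ab}\subset\{\Lambda_{11}-\Lambda_{22}=0,\ \Lambda_{12}=0\}.
\]
Every nontrivial linear combination of these two functions is a nonzero multiple of the off-diagonal entry in a rotated frame. At the given point, the differential of that entry is $\langle\dot L_2v,w\rangle$ for two orthonormal eigenfunctions, so it is nonzero. Hence $\mathcal N$ is covered by countably many submanifolds of codimension two, and $\mathcal U\setminus\mathcal N$ is connected and dense. The function $F$ is real analytic there. So $F=c$ throughout $\mathcal U$, and in particular at $\gamma_1$.

We now obtain a contradiction with dumbbell-type metrics. In polar coordinates $(s,\omega)$ on a small $g_2$-ball in $\mathring E$, write $G=\partial_s\otimes\partial_s+G_\omega$. Fix $k\ge0$ and radii $0<s_1<\dots<s_k$ in this ball. For small $\eta>0$, choose a smooth function $\theta(s)>0$ that equals $1$ outside the intervals $I_a=[s_a,s_a+\eta]$ and satisfies $\int_{I_a}ds/\theta=1/\eta$. The cometric
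\[
\theta\,\partial_s\otimes\partial_s+\theta^{-1/(d-1)}G_\omega
\]
is an admissible perturbation of $G$ with the same volume measure. Removing the $k$ shells $\{s\in I_a\}$ leaves $k+1$ connected pieces.

Consider functions that are constant on each piece, and radial on each shell with derivative proportional to $1/\theta$. They form a space of dimension $k+1$ with Rayleigh quotients $O(\eta)$, so $\nu_k\to0$ as $\eta\to0$.

On the other hand, let $f$ have mean zero on each piece. The Poincar\'e and trace inequalities on the pieces hold uniformly in $\eta$. They bound the squared $L^2$ norms of $f$ on the pieces and on the spheres $\{s=s_a\}$ by a constant times its energy. For $s\in I_a$,
\[
|f(s,\omega)-f(s_a,\omega)|^2\le\eta^{-1}\int_{I_a}\theta\,|\partial_sf|^2\,ds .
\]
Since $I_a$ has length $\eta$, the same bound follows on the shells. Thus $\nu_{k+1}$ stays bounded away from zero.

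Taking $k=m$ shows that $c=0$. Taking $k=m-1$ then gives $n_m\nu_m\to0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:overlap}
Let $\nu_j$, $j\ge1$, be simple, and let $w$ be a smooth function such that $w/\rho$ is not locally constant on $\mathring E$. There are arbitrarily small perturbations in $\T(E)$ that preserve $\rho$ and for which $\langle w,v_j\rangle\ne0$.
\end{lemma}
\begin{proof}
We may assume that $\langle w,v_j\rangle=0$. Solve $(L_2-\nu_j)(\rho h)=w$ with $\rho h\perp v_j$. If $h$ were locally constant on $\mathring E$, then so would be $w/\rho=-\nu_jh$. Hence \eqref{eq:var} provides a trace-free $\gamma\in\T(E)$ with $\langle\dot L_2v_j,\rho h\rangle\ne0$. The path $G\exp(\tau G^{-1}\gamma)$ preserves $\rho$. Differentiating the eigenvalue equation along it at $\tau=0$ gives
\[
\langle w,\dot v_j\rangle=\langle\rho h,(L_2-\nu_j)\dot v_j\rangle=-\langle\rho h,\dot L_2v_j\rangle\ne0 .\qedhere
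\]
\end{proof}

Since $\nu_0=0$, each violation of (N1) is a relation as in Lemma~\ref{lem:rel} with $c\in\Gamma$. There are countably many such relations, so (N1) holds on a dense $G_\delta$ set. For (N2), note that $C_{00}>0$. For $j\ge1$, the set on which $\nu_j$ is simple and $C_{0j}\ne0$ is open. It is also dense: first make $\nu_j$ simple and $\rho$ not locally constant on $\mathring E$, and then apply Lemma~\ref{lem:overlap} with $w=1$. The non-resonant perturbations therefore form a dense $G_\delta$ set.

For the measure statement, let $\V_0$ be spanned by one non-resonant perturbation $\gamma_*$, and let $\V\supset\V_0$. On the admissible interval of a line through $\gamma_*$, the operators $L_2$ form a self-adjoint analytic family with fixed domain and compact resolvent. Their eigenvalues and a complete orthonormal system of eigenfunctions can thus be labeled analytically \cite[Theorem~VII.3.9]{Kato}. Non-resonance does not depend on the labeling. It requires countably many analytic functions to be nonzero, and each of them is nonzero at $\gamma_*$. So it fails at only countably many points of the line. Integration in polar coordinates centered at $\gamma_*$ shows that the resonant set is null in $\V$. \qed

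\section{Proof of Theorem~\ref{thm:S}}\label{app:S}
Take $E=\M$. We claim that the following holds for a residual set of $g_2$: the $\nu_j$ are simple, and
\begin{equation}\label{eq:signs}
\sum_i\sigma_iC_{i0}C_{ij}\ne0\qquad\text{for every $j\ge1$ and every nonconstant sequence of signs $(\sigma_i)$.}
\end{equation}

For $j,a\ge1$, let $\mathcal U_{ja}$ be the set of metrics for which $\nu_j$ is simple and the sum in \eqref{eq:signs} is nonzero whenever $\sigma_0\ne\sigma_a$. The sequence $(C_{i0}C_{ij})_i$ varies continuously in $\ell^1$, and the set of these sign sequences is compact in the product topology. Hence $\mathcal U_{ja}$ is open.

To show that it is dense, start from a metric with $\nu_j$ simple. Approximate $\rho$ in $C^\infty$ by a positive finite sum $\sum_{i\le n}b_iu_i$ with $n\ge a$ and $b_0b_a\ne0$. After a small conformal change of $g_2$, we may assume that $\rho$ equals this sum. The sum in \eqref{eq:signs} is then $\langle w_\sigma,v_j\rangle/\|\rho\|$, where $w_\sigma=\sum_{i\le n}\sigma_ib_iu_i$. There are only finitely many functions $w_\sigma$, and none with $\sigma_0\ne\sigma_a$ is a multiple of $\rho$. Apply Lemma~\ref{lem:overlap} to each of these in turn, taking every step small enough to retain the previous conclusions. As $\rho$ does not change, we arrive in $\mathcal U_{ja}$. Intersecting over $j$ and $a$ proves the claim.

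By Theorem~\ref{thm:rigid}, we may assume in addition that $X$ is rigid. Let $X'$ have the same traces $\tr S_{s,t}$. Apply the uniqueness of exponential series to \eqref{eq:trS}, in each variable. The two pairs have the same spectra, which are simple, and $|C'_{ij}|=|C_{ij}|$ for all $i,j$. Choose the signs of the $u'_i$ so that $C'_{i0}=C_{i0}$. For a fixed $j\ge1$, write $C'_{ij}=\sigma_iC_{ij}$ with signs $\sigma_i$. Then
\[
0=\langle v'_0,v'_j\rangle=\sum_i\sigma_iC_{i0}C_{ij},
\]
so $(\sigma_i)$ is constant by \eqref{eq:signs}. After changing the signs of some $v'_j$, we have $C'=C$. The map $u_i\mapsto u'_i$ therefore sends $v_j$ to $v'_j$ and is an intertwiner. By rigidity, $X'$ is equivalent to $X$. \qed

\begin{thebibliography}{99}\small
\bibitem{ABE} W. Arendt, M. Biegert and A. F. M. ter Elst, \emph{Diffusion determines the manifold}, J. Reine Angew. Math., 667 (2012).
\bibitem{As} O. J. Assaad, \emph{Reconstruction of heat geometry from a scalar process}, arXiv:2609.27967.
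\bibitem{Av} I. G. Avramidi, \emph{Relative spectral invariants of elliptic operators on manifolds}, arXiv:1908.01265.
\bibitem{BD} M. I. Belishev and M. N. Demchenko, \emph{Elements of noncommutative geometry in inverse problems on manifolds}, J. Geom. Phys., 78 (2014).
\bibitem{BK} M. I. Belishev and Y. V. Kurylev, \emph{To the reconstruction of a Riemannian manifold via its spectral data (BC-method)}, Comm. Partial Differential Equations, 17 (1992).
\bibitem{Bo} G. Borg, \emph{Eine Umkehrung der Sturm--Liouvilleschen Eigenwertaufgabe}, Acta Math., 78 (1946).
\bibitem{CL} R. R. Coifman and S. Lafon, \emph{Diffusion maps}, Appl. Comput. Harmon. Anal., 21 (2006).
\bibitem{Co} A. Connes, \emph{A unitary invariant in Riemannian geometry}, Int. J. Geom. Methods Mod. Phys., 5 (2008).
\bibitem{Fr} G. Froyland, \emph{Dynamic isoperimetry and the geometry of Lagrangian coherent structures}, Nonlinearity, 28 (2015).
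\bibitem{FHL} O. F\"urst, E.-M. Hekkelman and M. Leimbach, \emph{Generic properties of the Laplace spectrum and eigenfunctions}, arXiv:2610.40859.
\bibitem{Gi} P. B. Gilkey, \emph{Invariance Theory, the Heat Equation, and the Atiyah--Singer Index Theorem}, 2nd ed., CRC Press, 1995.
\bibitem{HK} O. Halimi and R. Kimmel, \emph{Self functional maps}, arXiv:1804.08080.
\bibitem{HLOS} T. Helin, M. Lassas, L. Oksanen and T. Saksala, \emph{Correlation based passive imaging with a white noise source}, J. Math. Pures Appl., 116 (2018).
\bibitem{Ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.
\bibitem{Kac} M. Kac, \emph{Can one hear the shape of a drum?}, Amer. Math. Monthly, 73 (1966).
\bibitem{KKL} A. Katchalov, Y. Kurylev and M. Lassas, \emph{Inverse Boundary Spectral Problems}, Chapman \& Hall/CRC, 2001.
\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.
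\bibitem{LT} R. R. Lederman and R. Talmon, \emph{Learning the geometry of common latent variables using alternating-diffusion}, Appl. Comput. Harmon. Anal., 44 (2018).
\bibitem{Mi} J. Milnor, \emph{Eigenvalues of the Laplace operator on certain manifolds}, Proc. Natl. Acad. Sci. USA, 51 (1964).
\bibitem{Ov} M. Ovsjanikov, M. Ben-Chen, J. Solomon, A. Butscher and L. Guibas, \emph{Functional maps: a flexible representation of maps between shapes}, ACM Trans. Graph., 31 (2012).
\bibitem{PS} Y. Privat and M. Sigalotti, \emph{The squares of the Laplacian-Dirichlet eigenfunctions are generically linearly independent}, ESAIM Control Optim. Calc. Var., 16 (2010).
\bibitem{Ru} R. M. Rustamov, M. Ovsjanikov, O. Azencot, M. Ben-Chen, F. Chazal and L. Guibas, \emph{Map-based exploration of intrinsic shape differences and variability}, ACM Trans. Graph., 32 (2013).
\bibitem{SYC} T. Sauer, J. A. Yorke and M. Casdagli, \emph{Embedology}, J. Stat. Phys., 65 (1991).
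\bibitem{SBGTW} T. Shnitzer, M. Ben-Chen, L. Guibas, R. Talmon and H.-T. Wu, \emph{Recovering hidden components in multimodal data with composite diffusion operators}, SIAM J. Math. Data Sci., 1 (2019); arXiv:1808.07312.
\bibitem{SWT} T. Shnitzer, H.-T. Wu and R. Talmon, \emph{Spatiotemporal analysis using Riemannian composition of diffusion operators}, arXiv:2201.08530.
\bibitem{Su} T. Sunada, \emph{Riemannian coverings and isospectral manifolds}, Ann. of Math., 121 (1985).
\bibitem{Tk} F. Takens, \emph{Detecting strange attractors in turbulence}, Lecture Notes in Math. 898, Springer, 1981.
\bibitem{TW} R. Talmon and H.-T. Wu, \emph{Latent common manifold learning with alternating diffusion: analysis and applications}, Appl. Comput. Harmon. Anal., 47 (2019).
\bibitem{Ta} D. Tataru, \emph{Unique continuation for solutions to PDE's; between H\"ormander's theorem and Holmgren's theorem}, Comm. Partial Differential Equations, 20 (1995).
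\bibitem{Te} M. Teytel, \emph{How rare are multiple eigenvalues?}, Comm. Pure Appl. Math., 52 (1999).
\bibitem{Uh} K. Uhlenbeck, \emph{Generic properties of eigenfunctions}, Amer. J. Math., 98 (1976).
\bibitem{WWX} X. Wang, E. L. Wyman and Y. Xi, \emph{Hearing the shape of a drum by knocking around}, arXiv:2407.18797.
\end{thebibliography}
\end{document}
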